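\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[lemma]{Remark}
\newtheorem{exam}[lemma]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\fat}{fat}

\begin{document}

\title[The cost of block measurements]{Generalized sparsity and restricted isometry property: The sharp cost of block measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

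\begin{abstract}
Junge and Lee proved a restricted isometry property (RIP) for sparsity models given by Banach spaces. For vector-valued measurements on a polytope, and for scalar measurements on a space whose dual has type 2, their number of measurements is the sparsity level times the squared operator norm of one measurement, up to logarithmic factors. We show that these two results have no common extension, and we determine the loss. If the space has type $p$, its dual has type 2, and each measurement is a block of size $d$, then the worst-case number of blocks is larger by the factor $d^{2/p-1}$, up to logarithms. The lower bound holds in 2-uniformly convex spaces and for every selection of the blocks. The upper bound rests on a covering theorem for spaces of type $p$, proved by stochastic localization. For group structured measurements the loss can be $d^{1-\eps}$. Consequently the 2-summing norm is essentially the smallest ideal norm that can serve as incoherence.
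\end{abstract}

\section{Introduction}

A linear map has the \emph{restricted isometry property} (RIP) if it nearly preserves the Euclidean norm of all sparse vectors. This property underlies many uniform guarantees in compressed sensing \cite{CT}, and it holds for structured random maps such as partial Fourier operators \cite{RV} and partial Pauli operators \cite{Liu}. In imaging one often cannot acquire single coefficients, and each measurement returns a whole block of them \cite{BBW,PDG}. In this paper we ask how the number of blocks needed for the RIP depends on their size.

\subsection{Sparsity models and block measurements}
We work in the framework of Junge and Lee \cite{JL}. Let $X$ be $\R^N$ equipped with a norm whose unit ball is $K$. The sparse unit vectors at level $s>0$ form the set
\[
K_s=\{x \mid \|x\|_X\le\sqrt s,\ \|x\|_2=1\}.
\]
A \emph{block measurement of size $d$} is a random linear map $v:X\to\ell_2^d$. It is \emph{isotropic} if $\E v^*v=\Id$. Maps $v_1,\dots,v_m$ satisfy the RIP on $K_s$ with constant $\delta\in(0,1)$ if
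\begin{equation}\label{rip}
\sup_{x\in K_s}\Big|\frac1m\sum_{j=1}^m\|v_jx\|_2^2-1\Big|\le\delta .
\end{equation}
The natural incoherence of $v$ is its operator norm. We combine it with the sparsity level by fixing a number $\mu$ such that
\begin{equation}\label{mu}
s\,\|v:X\to\ell_2^d\|^2\le\mu\quad\text{almost surely}.
\end{equation}
By rescaling the norm one can give $s$ any value without changing $K_s$ or $\mu$.

\subsection{Known dependence on the block size}
In three situations it is known that $\delta^{-2}\mu$ independent copies of $v$ suffice for \eqref{rip}, up to logarithmic factors.
\begin{enumerate}
\item[i)] $K$ is a polytope and $d$ is arbitrary \cite[Theorem~5.1]{JL}. The number of vertices enters through its logarithm.
\item[ii)] $X$ is a Hilbert space and $d$ is arbitrary. This follows from matrix concentration \cite{Tropp}.
\item[iii)] $X^*$ has type 2 with a bounded constant and $d=1$ \cite[Theorem~5.3]{JL}. If $X$ is 2-uniformly convex, one logarithm is enough, by a theorem of Gu\'edon, Mendelson, Pajor and Tomczak-Jaegermann \cite{GMPT}.
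\end{enumerate}
The dual spaces in i) and ii) have type 2 constants that are at most logarithmic. So all three statements would follow from a version of iii) for arbitrary $d$.

For lattices and Schatten classes, Junge and Lee handle $d>1$ by replacing the operator norm with a square function \cite[Sections~3.4 and~3.5]{JL}, which can increase $\mu$ by a factor of order $d$. They observe that the entropy estimate in their proof fails for the operator norm. This does not decide whether the RIP fails, because the entropy estimate also breaks down in case ii). Adcock, Cardenas and Dexter \cite{ACD} allow Hilbert space valued measurements on very general models. Their bounds contain a separate complexity term, such as an entropy integral of the model, which is not controlled by type constants. We are not aware of an earlier lower bound that is polynomial in $d$ for duals of type 2.

\subsection{Main results}
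For $1\le p\le2$ let $p'$ be the conjugate exponent and put
\[
\theta=\frac2p-1=1-\frac2{p'} .
\]
Our first theorem shows that iii) does not extend to blocks, even under the stronger hypothesis of \cite{GMPT}. The failure is caused by a sparse vector in the kernel, and it persists if the blocks are selected deliberately.

\begin{theorem}[Lower bound]\label{lower}
Let $1<p<2$ and $d,n\in\N$. There exist a space $X=(\R^N,\|\cdot\|_X)$ with $N\le4nd^2$, a level $s$, and an isotropic block measurement $v:X\to\ell_2^d$ with finitely many values, such that:
\begin{enumerate}
\item[i)] $T_p(X)\le C$, and $X$ is 2-uniformly convex with constant $C\sqrt{p'}$. In particular, $T_2(X^*)\le C\sqrt{p'}$.
\item[ii)] Condition \eqref{mu} holds with $\mu=C_p\,n$.
\item[iii)] If $m\le n\,d^{2/p-1}$, then any $m$ values of $v$ vanish at a common point of $K_s$.
\end{enumerate}
\end{theorem}

The second theorem shows that the exponent is sharp for every $p$.

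\begin{theorem}[Upper bound]\label{upper}
Let $1\le p\le2$ and $\delta,\zeta\in(0,1)$. Let $v_1,\dots,v_m$ be independent copies of an isotropic block measurement $v:X\to\ell_2^d$ that satisfies \eqref{mu}. Then \eqref{rip} holds with probability at least $1-\zeta$ provided
\[
m\ge C\delta^{-2}\mu\,\max\Big(T_p(X)^2\,T_2(X^*)^2\,d^{2/p-1}(1+\ln md)^8,\ \ln(\zeta^{-1})\Big).
\]
\end{theorem}

Thus the type of $X$, which does not appear in the scalar theorem, determines the cost of a block. The bound does not involve the ambient dimension. We have not optimized the power of the logarithm.

The third theorem concerns the group structured measurements of \cite{JL}. A finite group $G\subset O_N$ is \emph{isotropic} if only the multiples of $\Id$ commute with it, and $X$ has \emph{enough symmetries} if such a group acts on $X$ by isometries. If $u:X\to\ell_2^d$ satisfies $\tr(u^*u)=N$ and $g$ is uniform on $G$, then $v=ug$ is isotropic and $\|v\|=\|u\|$.

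\begin{theorem}[Enough symmetries]\label{group}
Let $0<\eps<1$ and $d,n\in\N$. There exist a space $X$ of dimension $N\le4nd^2$ with $T_2(X^*)\le C/\eps$, a finite isotropic group $G$ of isometries of $X$, a level $s$, and a map $u:X\to\ell_2^d$ with
\[
\tr(u^*u)=N,\qquad s\|u\|^2\le C_\eps\,n\,d^{\eps},
\]
such that the following holds. For $m\le n\,d^{1-\eps}/2$ and all $g_1,\dots,g_m\in G$, the maps $ug_1,\dots,ug_m$ vanish at a common point of $K_s$.
\end{theorem}

The general theorem of \cite{JL} leaves the choice of the incoherence functional to the user. In Corollary~\ref{ideal} we deduce that, among ideal norms valid for all duals of type 2, the 2-summing norm is the smallest up to a factor $d^\eps$.

\subsection{Notation}
All spaces are real and finite dimensional. The letters $c,C$ stand for positive numerical constants whose values may change, and subscripts indicate dependence on parameters. We write $B_X$ for the unit ball of $X$ and $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm. A coefficient vector is \emph{$l$-sparse} if it has at most $l$ nonzero entries. The type $p$ constant $T_p(X)$ is the least $T$ such that
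\[
\Big(\E\Big\|\sum_i\eps_ix_i\Big\|_X^2\Big)^{1/2}\le T\Big(\sum_i\|x_i\|_X^p\Big)^{1/p}
\]
for all finite sequences, where $(\eps_i)$ are independent random signs. The space $X$ is \emph{2-uniformly convex with constant $\lambda$} if
\[
\tfrac12\big(\|x+z\|_X^2+\|x-z\|_X^2\big)\ge\|x\|_X^2+\lambda^{-2}\|z\|_X^2\qquad(x,z\in X).
\]
By duality \cite{BCL} this is equivalent to
\begin{equation}\label{smooth}
\tfrac12\big(\|y+h\|_{X^*}^2+\|y-h\|_{X^*}^2\big)\le\|y\|_{X^*}^2+\lambda^2\|h\|_{X^*}^2\qquad(y,h\in X^*).
\end{equation}
Iterating \eqref{smooth} gives $T_2(X^*)\le\lambda$. The space $\ell_{p'}$ satisfies \eqref{smooth} with $\lambda^2=p'-1$ \cite{BCL}.

\subsection{Organization}
Section~\ref{sec:example} constructs the spaces of Theorem~\ref{lower}. Section~\ref{sec:loc} proves a covering theorem for spaces of type $p$, from which we derive Theorem~\ref{upper} in Section~\ref{sec:rip}. These two sections are independent of Section~\ref{sec:example}. Section~\ref{sec:group} treats group actions and the choice of incoherence.

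\section{Sparsity models that require many blocks}\label{sec:example}

In this section we fix $1<p<2$ and $d\in\N$, and we let $k$ be the power of two with $d^\theta\le k<2d^\theta$. Put $H_0=\ell_2^{2k}(\ell_2^d)$ and let $\Pi_1,\dots,\Pi_{2k}:H_0\to\ell_2^d$ be the coordinate maps. Let $\mathcal S$ be the family of $k$-element subsets of $\{1,\dots,2k\}$. Theorem~\ref{lower} will follow by taking direct sums of the following space.

\begin{prop}\label{base}
There exist a space $X_0=(H_0,\|\cdot\|_{X_0})$ and vectors $(x_S)_{S\in\mathcal S}$ such that:
\begin{enumerate}
\item[i)] $T_p(X_0)\le C$, and $X_0$ is 2-uniformly convex with constant $C\sqrt{p'}$.
\item[ii)] $\|\Pi_j:X_0\to\ell_2^d\|\le C_p$ for all $j$.
\item[iii)] $\|x_S\|_{X_0}\le1$, $\|x_S\|_2^2=k$, and $\Pi_jx_S=0$ for $j\notin S$.
\end{enumerate}
\end{prop}

As in the constructions that go back to Gluskin \cite{Glu}, the unit ball is generated by random atoms. We include their $d$-sparse $\ell_p$-combinations, which yields type $p$. Uniform convexity then comes from the fact that a given functional is large on fewer than $d$ atoms.

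\subsection{Random atoms}
Given vectors $x_S\in H_0$, define $Q:\R^{\mathcal S}\to H_0$ by $Qc=\sum_Sc_Sx_S$.

\begin{lemma}\label{atoms}
There exist $x_S\in H_0$ with $\|x_S\|_2^2=k$ and $\Pi_jx_S=0$ for $j\notin S$, such that every $d$-sparse $c$ satisfies
\begin{equation}\label{Qbounds}
\|Qc\|_2\le13\sqrt k\,\|c\|_2,\qquad \max_j\|\Pi_jQc\|_2\le C_p\|c\|_p .
\end{equation}
\end{lemma}

\begin{proof}
For $j\in S$ let the entries of $\Pi_jx_S$ be random signs divided by $\sqrt d$, all independent. Fix $c$ with $\|c\|_2=1$ and put $a_j=\sum_{S\ni j}c_S^2$. Then $a_j\le1$ and $\sum_ja_j=k$. The entries of $\sqrt d\,Qc$ are independent Rademacher sums. An entry $z$ in block $j$ has variance $a_j$, so
\[
\E e^{z^2/4}\le(1-a_j/2)^{-1/2}\le e^{a_j/2}.
\]
By Markov's inequality, for $l\in\N$ each of the $2k+1$ estimates
\[
\|Qc\|_2^2\le2k+40kl/d,\qquad\|\Pi_jQc\|_2^2\le2+40kl/d
\]
fails with probability at most $e^{-10kl}$. For each support of size $l$ take a $1/2$-net of the corresponding unit sphere. These nets contain at most $(5\cdot4^k)^l\le e^{3kl}$ points in total. Since $\sum_{l\ge1}(2k+1)e^{-7kl}<1$, we can fix the signs so that the estimates hold on all the nets. Passing from a net to the sphere at most doubles the norm. Hence, for $l\le d$ and all $l$-sparse $c$,
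\[
\|Qc\|_2\le13\sqrt k\,\|c\|_2,\qquad\|\Pi_jQc\|_2\le13\big(1+\sqrt{kl/d}\,\big)\|c\|_2 .
\]

Now let $c$ be $d$-sparse with $\|c\|_p\le1$, and order its entries by decreasing modulus. The entries with positions in $[2^a,2^{a+1})$ form a $2^a$-sparse vector of Euclidean norm at most $2^{a(1/2-1/p)}$. Therefore
\[
\|\Pi_jQc\|_2\le13\sum_{2^a\le d}\Big(2^{a(1/2-1/p)}+\sqrt{k/d}\;2^{a/p'}\Big)\le C_p\big(1+\sqrt{k/d^\theta}\,\big),
\]
and $k<2d^\theta$.
\end{proof}

\subsection{A space of type $p$}
Let $Y$ be $H_0$ with the unit ball
\[
B_Y=\conv\Big(B_{H_0}\cup\{Qc\mid c\text{ is $d$-sparse},\ \|c\|_p\le1\}\Big).
\]
Then $\|x_S\|_Y\le1$, and $\|\Pi_j:Y\to\ell_2^d\|\le C_p$ by \eqref{Qbounds}. The dual norm is
\[
\|y\|_{Y^*}=\max(\|y\|_2,\psi(y)),\qquad
\psi(y)=\max_{\mathcal A\subset\mathcal S,\ |\mathcal A|\le d}\Big(\sum_{S\in\mathcal A}|\ip y{x_S}|^{p'}\Big)^{1/p'} .
\]

\begin{lemma}\label{typep}
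$T_p(Y)\le21$.
\end{lemma}

\begin{proof}
We have to estimate $\sum_i\eps_ia_iz_i$ in $L_2(Y)$, where $\sum_i|a_i|^p\le1$ and $z_i\in B_Y$. By convexity we may assume that each $z_i$ lies in one of the two generating sets. Since $\|\cdot\|_Y\le\|\cdot\|_2$, the terms with $z_i\in B_{H_0}$ contribute at most 1.

The other terms have the form $\eps_iQc_i$, where each $c_i$ is $d$-sparse and $\sum_i\|c_i\|_p^p\le1$. Write $c_i=c_i'+c_i''$, where $c_i'$ keeps the entries of modulus greater than $d^{-1/p}$. There are fewer than $d$ such entries altogether. So $\sum_i\eps_ic_i'$ is $d$-sparse, and $T_p(\ell_p)=1$ gives
\[
\E\Big\|Q\sum_i\eps_ic_i'\Big\|_Y^2\le\E\Big\|\sum_i\eps_ic_i'\Big\|_p^2\le1 .
\]
For the small entries we use the Euclidean norm and \eqref{Qbounds}:
\[
\E\Big\|Q\sum_i\eps_ic_i''\Big\|_2^2\le169k\sum_i\|c_i''\|_2^2\le169k\,d^{-(2-p)/p}\le338 .
\]
The total is at most $2+\sqrt{338}<21$.
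\end{proof}

\subsection{Uniformly convex renorming}

\begin{lemma}\label{renorm}
There exists a space $X_0$ with $\|\cdot\|_{Y^*}\le\|\cdot\|_{X_0^*}\le29\|\cdot\|_{Y^*}$ whose dual norm satisfies \eqref{smooth} with $\lambda=800\sqrt{p'}$.
\end{lemma}

\begin{proof}
Put $\beta=13\sqrt{k/d}$, so that $\beta d^{1/p'}\le19$. For $y\in H_0$ define a vector $a(y)$, indexed by $\mathcal S\times\{-1,1\}$, by
\[
a(y)_{S,\omega}=\big(\omega\ip y{x_S}-\beta\|y\|_2\big)_+ .
\]
Dualizing the first estimate in \eqref{Qbounds} gives $\sum_{S\in\mathcal A}\ip y{x_S}^2\le d\beta^2\|y\|_2^2$ for $|\mathcal A|\le d$. Hence $a(y)$ has fewer than $d$ nonzero entries, and they belong to distinct sets $S$. It follows that
\[
\|a(y)\|_{p'}\le\psi(y)\le\|a(y)\|_{p'}+19\|y\|_2 .
\]
The even, 2-homogeneous function $\Phi(y)=\|y\|_2^2+\|a(y)\|_{p'}^2$ therefore satisfies
\begin{equation}\label{Phi}
\tfrac1{400}\|y\|_{Y^*}^2\le\Phi(y)\le2\|y\|_{Y^*}^2 .
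\end{equation}

Fix $y,h$ and a unit vector $e$ with $\ip ey=\|y\|_2$. Let $\mathcal B$ be the union of the supports of $a(y+h)$ and $a(y-h)$. Set
\[
b_{S,\omega}=\omega\ip h{x_S}-\beta\ip eh\quad\text{for }(S,\omega)\in\mathcal B,
\]
and $b_{S,\omega}=0$ otherwise. Estimating on each of the two supports gives
\[
\|b\|_{p'}\le2\big(\psi(h)+19\|h\|_2\big)\le40\|h\|_{Y^*}.
\]
Since $\|y\pm h\|_2\ge\|y\|_2\pm\ip eh$, we have $0\le a(y\pm h)\le|a(y)\pm b|$ entrywise. By the smoothness of $\ell_{p'}$ and the parallelogram identity,
\begin{equation}\label{Phismooth}
\tfrac12\big(\Phi(y+h)+\Phi(y-h)\big)\le\Phi(y)+1600p'\|h\|_{Y^*}^2 .
\end{equation}

Let $\widetilde\Phi(y)$ be the infimum of $\sum_it_i\Phi(y_i)$ over all convex combinations $y=\sum_it_iy_i$. This function is convex, even and 2-homogeneous, and it satisfies \eqref{Phi}. So it is the square of a norm. Applying \eqref{Phismooth} at each $y_i$ with the same $h$ shows that $\widetilde\Phi$ also satisfies \eqref{Phismooth}. We define $\|y\|_{X_0^*}^2=400\,\widetilde\Phi(y)$.
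\end{proof}

Since $\|\cdot\|_Y/29\le\|\cdot\|_{X_0}\le\|\cdot\|_Y$, the three lemmas prove Proposition~\ref{base}.

\subsection{Proof of Theorem~\ref{lower}}\label{sec:sum}
Let $X=\ell_2^n(X_0)$, which has dimension $N=2kdn\le4nd^2$. Inequality \eqref{smooth} passes to $\ell_2$-sums by addition, and $T_p(X)\le T_p(X_0)$ by Minkowski's inequality. This proves i).

The space $X$ consists of $2kn$ blocks of size $d$. Let $v$ be $\sqrt{2kn}$ times the coordinate map onto a uniformly chosen block, and let $s=1/k$. Then $v$ is isotropic and $s\|v\|^2\le C_pn$, which is ii).

Finally, select any $m\le nd^\theta\le nk$ blocks. In one of the $n$ copies of $X_0$ at most $k$ blocks are selected, so the remaining blocks of this copy contain a set $S\in\mathcal S$. The vector $x_S/\sqrt k$, placed in this copy, belongs to $K_s$ and vanishes on every selected block. This proves iii). \qed

\section{Localization method}\label{sec:loc}

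In this section we prove the covering theorem behind the upper bound. Let $1\le p\le2$, let $U:X\to\ell_2^n$ be linear, and let $t\in\N$. With $g$ a standard Gaussian vector in $\R^n$, put
\[
w(U)=\big(\E\|U^*g\|_{X^*}^2\big)^{1/2},\qquad\Lambda=T_p(X)\,w(U)\,t^{\theta/2}.
\]
Note that $\|U\|\le w(U)\le\Lambda$.

\begin{theorem}\label{cover}
Let $F\subset B_X$ be finite and nonempty, and let $\rho>0$. There exist $F'\subset F$, $b\in\R^n$ and an $n\times n$ matrix $R$ such that
\[
U(F')\subset b+R(B_2^n)+\rho B_2^n
\]
and
\[
\ln\frac{|F|}{|F'|}\le C\Big(1+\frac{\Lambda^2}{t\rho^2}\Big),\qquad\|R\|_{\HS}\le C\Lambda\ln\Big(2+\frac\Lambda\rho\Big).
\]
\end{theorem}

Sudakov's inequality gives such an inclusion with $R=0$ at an entropy cost of order $w(U)^2/\rho^2$. Allowing an ellipsoid reduces this cost by the factor $t^{2/p'}$, up to the type constant. In this sense the theorem lies between entropy numbers and Kolmogorov widths, as do the nonlinear widths of Temlyakov \cite{Tem}.

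The proof uses Eldan's stochastic localization \cite{Eld13} in its filtering form \cite{EM}. Decompositions of a measure into pieces of small covariance at a small entropy cost appear in \cite{Eld20,EM}. Our additional step is to chain $t$ copies of the process so that their signals are exactly independent. This makes the type inequality available.

For a positive semidefinite matrix $\Sigma$ with eigenvalues $\lambda_i$ and for $\sigma>0$, set
\[
\varphi_\sigma(\Sigma)=\sum_i\min(\lambda_i,\sigma)=\min_P\big(\sigma\tr P+\tr((\Id-P)\Sigma)\big),
\]
where $P$ runs over the orthogonal projections. The second expression shows that $\varphi_\sigma$ is concave and increasing. We write $I(x;Z)$ for mutual information.

\begin{lemma}\label{loc}
Let $x$ be uniformly distributed on $F$ and let $\sigma>0$. There is a random variable $Z$, jointly distributed with $x$, such that
\[
I(x;Z)\le\frac{2\Lambda}{t\sqrt\sigma},\qquad\E\,\varphi_\sigma\big(\Cov(Ux\mid Z)\big)\le51\Lambda\sqrt\sigma .
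\]
\end{lemma}

\begin{proof}
\emph{Step 1: The observation process.}
Put $\xi_a=U(a-\E x)$ for $a\in F$, and $\xi=\xi_x$. For $\ell\in\R^F$ let $q(\ell)$ be the probability on $F$ proportional to $(e^{\ell_a})_{a\in F}$. Let $\bar\xi(\ell)$ and $\Sigma(\ell)$ be the mean and covariance of $\xi_a$ under $q(\ell)$, and put $\Gamma(\ell)=\sigma(\sigma\Id+\Sigma(\ell))^{-1}$. These are bounded Lipschitz functions of $\ell$, and
\begin{equation}\label{Gamma}
0\le\Gamma\le\Id,\qquad0\le\Sigma\Gamma\le\sigma\Id,\qquad\varphi_\sigma(\Sigma)\le2\tr(\Gamma\Sigma).
\end{equation}
Let $B$ be a standard Brownian motion in $\R^n$, independent of $x$. Starting from zero, solve
\[
dY_r=\Gamma_r\xi\,dr+dB_r,\qquad
d\ell_{r,a}=\ip{\Gamma_r\xi_a}{dY_r}-\tfrac12\|\Gamma_r\xi_a\|_2^2\,dr ,
\]
where $\Gamma_r=\Gamma(\ell_r)$. Define $q_r$, $\bar\xi_r$ and $\Sigma_r$ likewise. The coefficients are Lipschitz, so the solution exists and $\ell$ is adapted to the filtration of $Y$. By Girsanov's theorem and Bayes' formula, $q_r$ is the conditional law of $x$ given $Y_{[0,r]}$.

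We use the standard identities of filtering theory \cite{LS}. The innovation $W_r=Y_r-\int_0^r\Gamma_u\bar\xi_u\,du$ is a standard Brownian motion in the filtration of $Y$, and $dq_r(a)=q_r(a)\ip{\Gamma_r(\xi_a-\bar\xi_r)}{dW_r}$. By It\^o's formula,
\begin{equation}\label{filter}
d\bar\xi_r=\Sigma_r\Gamma_r\,dW_r,\qquad I(x;Y_{[0,r]})=\frac12\int_0^r\E\tr(\Gamma_u^2\Sigma_u)\,du .
\end{equation}
Set
\[
\tau=\frac1{8t\sigma},\qquad J=\int_0^\tau\E\tr(\Gamma_r\Sigma_r)\,dr .
\]
It suffices to prove
\begin{equation}\label{Jbound}
J\le9\Lambda\sqrt{\tau/t}.
\end{equation}
Indeed, choose $r\le\tau$ with $\E\tr(\Gamma_r\Sigma_r)\le J/\tau$ and let $Z=Y_{[0,r]}$. By \eqref{Gamma} and \eqref{filter}, $I(x;Z)\le J/2$ and $\E\varphi_\sigma(\Sigma_r)\le2J/\tau$. Then \eqref{Jbound} gives both assertions.

\emph{Step 2: The difference of the two Brownian motions.}
Let
\[
\Delta=W_\tau-B_\tau=\int_0^\tau\Gamma_r(\xi-\bar\xi_r)\,dr .
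\]
Conditioning on $Y_{[0,r]}$, the Cauchy--Schwarz inequality and the It\^o isometry give, respectively,
\begin{equation}\label{three}
\E\ip\Delta\xi=J,\qquad\E\|\Delta\|_2^2\le\tau J,\qquad\E\|\bar\xi_\tau\|_2^2\le\sigma J .
\end{equation}
Integration by parts yields
\[
\E[\Delta\mid Y_{[0,\tau]}]=\int_0^\tau\Gamma_r(\bar\xi_\tau-\bar\xi_r)\,dr=\tau\sigma\int_0^\tau H_r\,dW_r,
\]
where $H_r=(\tau\sigma)^{-1}\big(\int_0^r\Gamma_u\,du\big)\Sigma_r\Gamma_r$ is a contraction by \eqref{Gamma}. We now use a device of Maurey (see \cite{EL}). If $W'$ is an independent Brownian motion, then by L\'evy's theorem both vectors
\[
\int_0^\tau H_r\,dW_r\pm\int_0^\tau(\Id-H_rH_r^*)^{1/2}\,dW_r'
\]
have the law $\mathcal N(0,\tau\Id)$. Averaging them, and then conditioning on $W_\tau$, we obtain
\begin{equation}\label{drift}
\big\|U^*\E[\Delta\mid W_\tau]\big\|_{L_2(X^*)}\le\tau\sigma\sqrt\tau\,w(U).
\end{equation}

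\emph{Step 3: Chaining $t$ copies.}
Let $G_0$ have the law $\mathcal N(0,\tau\Id)$. For $i=1,\dots,t$, given the past, draw $(G_i,x_i)$ from the conditional law of $(B_\tau,x)$ given $W_\tau=G_{i-1}$. Since $W_\tau$ and $B_\tau$ have the same law, every triple $(G_{i-1},G_i,x_i)$ is distributed as $(W_\tau,B_\tau,x)$.

Moreover, $x_1,\dots,x_i,G_i$ are independent. Indeed, suppose that $G_{i-1}$ is independent of $(x_1,\dots,x_{i-1})$. Then so is the pair $(G_i,x_i)$, and its two components are independent because $B_\tau$ and $x$ are.

Let $\mathcal G_i$ be the $\sigma$-algebra generated up to step $i$. Put
\[
\Delta_i=G_{i-1}-G_i,\qquad b_i=\E[\Delta_i\mid\mathcal G_{i-1}],\qquad M_i=\sum_{l=1}^i(\Delta_l-b_l),
\]
and $\xi^{(i)}=U(x_i-\E x)$. The sequence $(M_i)$ is a martingale with $M_0=0$, so
\[
\E\ip{M_t}{\xi^{(i)}}=\E\ip{M_i}{\xi^{(i)}}=J+\E\big\langle M_{i-1}-b_i,\ \E[\xi^{(i)}\mid\mathcal G_{i-1}]\big\rangle .
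\]
By \eqref{three}, the $L_2$ norm of $M_{i-1}-b_i$ is at most $(\sqrt{i-1}+1)\sqrt{\tau J}\le\sqrt{2t\tau J}$. The vector $\E[\xi^{(i)}\mid\mathcal G_{i-1}]$ has the law of $\E[\bar\xi_\tau\mid W_\tau]$, so its $L_2$ norm is at most $\sqrt{\sigma J}$. Since $2t\tau\sigma=1/4$, we conclude that
\[
\E\ip{M_t}{\xi^{(i)}}\ge J/2 .
\]

On the other hand, $M_t=G_0-G_t-\sum_ib_i$. So \eqref{drift} gives
\[
\|U^*M_t\|_{L_2(X^*)}\le(2+t\tau\sigma)\sqrt\tau\,w(U)=\tfrac{17}8\sqrt\tau\,w(U).
\]
Since the $x_i$ are independent, symmetrization shows that $\sum_i(x_i-\E x)$ has norm at most $2T_p(X)t^{1/p}$ in $L_2(X)$. Hence
\[
\frac{tJ}2\le\E\Big\langle U^*M_t,\sum_{i=1}^t(x_i-\E x)\Big\rangle\le\frac{17}4\sqrt\tau\,w(U)\,T_p(X)\,t^{1/p}=\frac{17}4\Lambda\sqrt{t\tau}.
\]
This proves \eqref{Jbound}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cover}]
We may assume $U\ne0$. Put $\sigma_i=4^i\big(\rho^2/(1000\Lambda)\big)^2$, and let $i_1\ge1$ be the least integer with $\sigma_{i_1}\ge\Lambda^2$. Then $i_1\le C\ln(2+\Lambda/\rho)$. For $0\le i<i_1$ take $Z_i$ from Lemma~\ref{loc} with $\sigma=\sigma_i$, conditionally independent given $x$. For $Z=(Z_i)_{i<i_1}$ we get
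\[
I(x;Z)\le\sum_{i<i_1}I(x;Z_i)\le\frac{C\Lambda^2}{t\rho^2}.
\]
Let $\Sigma=\Cov(Ux\mid Z)$. Since $\E[\Sigma\mid Z_i]\le\Cov(Ux\mid Z_i)$, concavity and monotonicity give $\E\varphi_{\sigma_i}(\Sigma)\le51\Lambda\sqrt{\sigma_i}$.

Let $P$ be the spectral projection of $\Sigma$ for $(\sigma_0,\infty)$, and put $\gamma=\tr(P\Sigma^{1/2})$. All eigenvalues of $\Sigma$ are at most $\|U\|^2\le\sigma_{i_1}$. An eigenvalue $\lambda\in(\sigma_i,\sigma_{i+1}]$ satisfies $\sqrt\lambda\le2\min(\lambda,\sigma_i)/\sqrt{\sigma_i}$. Therefore
\[
\E\gamma\le102\Lambda i_1,\qquad\E\tr((\Id-P)\Sigma)\le\E\varphi_{\sigma_0}(\Sigma)\le\rho^2/16 .
\]

Let $q$ be the conditional law of $x$ given $Z$. Its relative entropy $\mathrm{KL}(q)$ with respect to the uniform law has expectation $I(x;Z)$. By Markov's inequality we can fix a value of $Z$ at which $\mathrm{KL}(q)$, $\gamma$ and $\tr((\Id-P)\Sigma)$ are all at most four times their expectations. Let $b$ be the mean of $Ux$ under $q$, and let $F'$ consist of those $a\in F$ with
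\[
\|\Sigma^{-1/4}P(Ua-b)\|_2^2\le4\gamma,\qquad\|(\Id-P)(Ua-b)\|_2^2\le\rho^2 .
\]
Here the inverse is taken on the range of $P$. The left-hand sides have $q$-means equal to $\gamma$ and at most $\rho^2/4$, so $q(F')\ge1/2$. By the data processing inequality,
\[
\mathrm{KL}(q)\ge\tfrac12\ln(|F|/|F'|)-\ln2 .
\]
The required inclusion holds with $R=2\sqrt\gamma\,\Sigma^{1/4}P$, and $\|R\|_{\HS}=2\gamma$.
\end{proof}

\section{RIP for spaces of type $p$}\label{sec:rip}

In this section we prove Theorem~\ref{upper}. Throughout we write
\[
D=T_p(X)^2\,T_2(X^*)^2\,d^\theta\ge1 .
\]
The argument of \cite{JL} covers the set of vectors $(v_jx)_j$ in $\ell_\infty^m(\ell_2^d)$. We cover only the set of their norms,
\[
\mathcal F(v)=\{(\|v_jx\|_2)_{1\le j\le m}\mid x\in B_X\}\subset\R^m .
\]

\subsection{Reduction to Hilbert space}
On a large part of any finite subset of $B_X$, the maps $v_j$ can be imitated by maps on a Hilbert space.

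\begin{lemma}\label{model}
Let $v_1,\dots,v_m:X\to\ell_2^d$ be contractions, $F\subset B_X$ finite and nonempty, $0<\eta<1$, and $L=1+\ln(mdD/\eta)$. There exist $F'\subset F$ and linear maps $A_j:\ell_2^{2md}\to\ell_2^d$ with
\[
\ln\frac{|F|}{|F'|}\le\frac{CDL}{\eta^2},\qquad\|A_j\|^2\le CDL^3,
\]
such that for every $x\in F'$ some $h\in B_2^{2md}$ satisfies $\sum_j\|v_jx-A_jh\|_2^2\le\eta^2m$.
\end{lemma}

\begin{proof}
Let $k_1=\lfloor\log_2md\rfloor+1\le2L$ and $\rho^2=\eta^2m/(4k_1)$. We construct decreasing sets $F_k\subset F$ and decreasing subspaces $E_j^k\subset\ell_2^d$ with
\[
n_k:=\sum_j\dim E_j^k\le2^{-k}md .
\]
We start with $F_0=F$ and $E_j^0=\ell_2^d$, and we make no further changes once $n_k=0$.

At step $k$ let $U:X\to\bigoplus_jE_j^k\cong\ell_2^{n_k}$ be the map whose $j$th component is the orthogonal projection of $v_jx$ onto $E_j^k$. With independent standard Gaussian vectors $g_j\in E_j^k$, the type 2 inequality gives
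\[
w(U)^2=\E\Big\|\sum_jv_j^*g_j\Big\|_{X^*}^2\le T_2(X^*)^2\,n_k .
\]
Apply Theorem~\ref{cover} to $F_k$ with $t=d$, so that $\Lambda^2\le Dn_k$. We obtain $F_{k+1}\subset F_k$ and a matrix $R^k$ with
\begin{equation}\label{step}
\ln\frac{|F_k|}{|F_{k+1}|}\le C\Big(1+\frac{2^{-k}Dk_1}{\eta^2}\Big),\qquad\|R^k\|_{\HS}^2\le\frac{\kappa^2n_k}2,
\end{equation}
where $\kappa^2=CDL^2$. Let $R_j^k:\ell_2^{n_k}\to E_j^k$ be the $j$th component of $R^k$. Let $E_j^{k+1}$ be the span of its left singular vectors with singular value greater than $\kappa$. Then $n_{k+1}\le n_k/2$. If $P_j^k$ is the orthogonal projection onto $E_j^k\ominus E_j^{k+1}$, then $\|P_j^kR_j^k\|\le\kappa$.

We have $n_{k_1}=0$, so $\sum_{k<k_1}P_j^k=\Id$. By \eqref{step}, the set $F'=F_{k_1}$ has the stated size. Fix $x_0\in F'$. For $x\in F'$, subtract the representations of $Ux$ and $Ux_0$ given by Theorem~\ref{cover} at step $k$, apply $P_j^k$, and sum over $k$. This gives
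\[
v_jx=v_jx_0+\sum_{k<k_1}P_j^kR_j^kh_k+e_j,\qquad\|h_k\|_2\le2 .
\]
For fixed $j$ the projections $P_j^k$ have orthogonal ranges. Hence $\sum_j\|e_j\|_2^2\le4k_1\rho^2=\eta^2m$. Put $h=(1+4k_1)^{-1/2}(1,h_0,\dots,h_{k_1-1})$ and
\[
A_j(a,z_0,\dots,z_{k_1-1})=\sqrt{1+4k_1}\Big(a\,v_jx_0+\sum_{k<k_1}P_j^kR_j^kz_k\Big).
\]
The domain has dimension $1+\sum_kn_k\le2md$. By the same orthogonality, $\|A_j\|\le\sqrt{1+4k_1}\,(1+\kappa)$.
\end{proof}

\subsection{Shattering dimension of the block norms}
A set $\mathcal F\subset\R^m$ \emph{$\eps$-shatters} $\mathcal J\subset\{1,\dots,m\}$ if there are levels $r_j$ with the following property: for every $\omega\in\{-1,1\}^{\mathcal J}$, some $f\in\mathcal F$ satisfies $\omega_j(f_j-r_j)\ge\eps$ for all $j\in\mathcal J$. The largest size of such a set $\mathcal J$ is denoted by $\fat_\eps(\mathcal F)$.

The next lemma is a version for amplitudes of Aaronson's bound on the shattering dimension of quantum states \cite{Aar}.

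\begin{lemma}\label{hilbert}
If $A_1,\dots,A_m:\ell_2^n\to\ell_2^d$ have norm at most $\kappa$, then
\[
\fat_\eps(\mathcal F(A))\le\kappa^2\eps^{-2}\ln(n+1).
\]
\end{lemma}

\begin{proof}
By scaling we may take $\kappa=1$. Let $\mathcal J$ be $\eps$-shattered with levels $r_j$. Norms are nonnegative, so $r_j\ge\eps$. Put $\beta_j=\eps/r_j\le1$, $M_j=\beta_jA_j^*A_j$, and
\[
S_\omega=\sum_{j\in\mathcal J}\big(\omega_jM_j-\tfrac12M_j^2\big).
\]
For uniform $\omega$, Lieb's concavity theorem and $\ln\cosh M_j\le M_j^2/2$ give $\E\tr e^{S_\omega}\le n$; see \cite[Sections~3 and~4]{Tropp}.

Let $h\in B_2^n$ realize the pattern $\omega$. We have $M_j^2\le\beta_j^2A_j^*A_j$, and the number $\omega_j\beta_j-\beta_j^2/2$ has the sign $\omega_j$. Therefore
\begin{align*}
\ln(1+\tr e^{S_\omega})\ge\ip h{S_\omega h}
&\ge\sum_{j\in\mathcal J}\big(\omega_j\beta_j-\tfrac12\beta_j^2\big)(r_j+\omega_j\eps)^2\\
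&=\sum_{j\in\mathcal J}\Big(\omega_j\eps r_j+\frac{3-\beta_j^2}2\,\eps^2\Big).
\end{align*}
Taking expectations and using Jensen's inequality, we get $\ln(n+1)\ge\eps^2|\mathcal J|$.
\end{proof}

\begin{prop}\label{fat}
For contractions $v_1,\dots,v_m:X\to\ell_2^d$ and $0<\eps\le1$,
\[
\fat_\eps(\mathcal F(v))\le CD\eps^{-2}\big(1+\ln(mdD/\eps)\big)^4 .
\]
\end{prop}

\begin{proof}
The bound increases with $m$. So we may discard indices and assume that all of $\{1,\dots,m\}$ is shattered. Let $F\subset B_X$ contain one vector for each of the $2^m$ patterns, and apply Lemma~\ref{model} with $\eta=\eps/20$. If $|F'|<2^{3m/4}$, then $m\le CDL/\eps^2$ and we are done.

Suppose that $|F'|\ge2^{3m/4}$. For each $x\in F'$ fix $h$ as in the lemma. The set of indices with $\|v_jx-A_jh\|_2>\eps/2$ has at most $m/100$ elements, and there are at most $2^{0.09m}$ sets of that size or smaller. So at least $2^{0.66m}$ elements of $F'$ have the same exceptional set. Their patterns have at least $2^{0.65m}$ distinct restrictions to its complement.

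Since $\sum_{i\le m/10}\binom mi\le2^{0.47m}$, the Sauer--Shelah lemma gives a subset $\mathcal J$ of this complement, with $|\mathcal J|>m/10$, on which all patterns occur. Then $\mathcal F(A)$ $(\eps/2)$-shatters $\mathcal J$. Lemma~\ref{hilbert} yields $m\le CDL^3\eps^{-2}\ln(2md+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{upper}}\label{sec:proofupper}
The remaining steps follow Rudelson and Vershynin \cite{RV}, with covering numbers obtained from the shattering dimension as in \cite{SST}. We use the bound of Alon, Ben-David, Cesa-Bianchi and Haussler \cite[Lemma~3.5]{ABCH} in the following form. For $\mathcal F\subset[0,1]^m$ and $0<\eps<1$, the $\ell_\infty$ covering number satisfies
\begin{equation}\label{abch}
\ln N_\infty(\mathcal F,\eps)\le C\big(1+\fat_{\eps/4}(\mathcal F)\big)\ln^2(2m/\eps).
\end{equation}

We may assume $K_s\ne\emptyset$. Then isotropy forces $\mu\ge1$, and so $m\ge D$. Put $L=1+\ln md$ and let $Z$ be the left-hand side of \eqref{rip}. Condition on $v_1,\dots,v_m$. The maps $\tilde v_j=\sqrt{s/\mu}\,v_j$ are contractions, and
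\[
\mathcal F=\{0\}\cup\big\{(\mu^{-1/2}\|v_jx\|_2)_j\mid x\in K_s\big\}\subset\mathcal F(\tilde v)\subset[0,1]^m .
\]
For $1/m\le\eps<1$, Proposition~\ref{fat} and \eqref{abch} give $\ln N_\infty(\mathcal F,\eps)\le CDL^6\eps^{-2}$. For smaller $\eps$ we use $N_\infty(\mathcal F,\eps)\le(2/\eps)^m$. Thus
\[
\int_0^1\sqrt{\ln N_\infty(\mathcal F,\eps)}\,d\eps\le C\sqrt D\,L^4 .
\]
Let $r=\sup_{f\in\mathcal F}\|f\|_2$, so that $r^2\le m(1+Z)/\mu$. For $f,f'\in\mathcal F$ we have $\|(f_j^2-f_j'^2)_j\|_2\le2r\|f-f'\|_\infty$. By Dudley's inequality for independent random signs $\omega_j$,
\[
\E_\omega\sup_{f\in\mathcal F}\Big|\sum_j\omega_jf_j^2\Big|\le Cr\sqrt D\,L^4 .
\]
Symmetrization now gives
\[
\E Z\le\beta\sqrt{1+\E Z},\qquad\beta=CL^4\sqrt{\mu D/m},
\]
and hence $\E Z\le\beta+\beta^2$.

For $x\in K_s$ the variable $\|vx\|_2^2$ lies in $[0,\mu]$ and has variance at most $\mu$. By Talagrand's inequality for empirical processes \cite{Bou}, with probability at least $1-\zeta$,
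\[
Z\le2\E Z+C\sqrt{\frac{\mu\ln(\zeta^{-1})}m}+\frac{C\mu\ln(\zeta^{-1})}m .
\]
The assumption on $m$ makes the right-hand side at most $\delta$. \qed

\begin{exam}
Let $1<p<2$, and let $X$ be $\ell_p^N$ or a Schatten class $S_p^n$. Then $T_p(X)\le C$ and $T_2(X^*)\le\sqrt{p'}$. So $\delta^{-2}p'd^{2/p-1}\mu$ blocks suffice, up to logarithms. If only the operator norm is known, the square function estimates of \cite{JL} give the factor $d$ instead of $d^{2/p-1}$. Our lower bound uses specially constructed spaces, and we do not claim that the exponent is optimal for $\ell_p$ or $S_p$. That question involves the geometry of spaces of bilinear forms; see \cite{Cot1,Cot2} for recent counterexamples to finite cotype in related projective tensor products.
\end{exam}

\section{Group actions and the choice of incoherence}\label{sec:group}

In this section we symmetrize the space of Proposition~\ref{base}. We then determine which ideal norms can replace the operator norm.

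\subsection{Proof of Theorem~\ref{group}}
Suppose first that $d$ is a power of two. Apply Proposition~\ref{base} with $p'=8/\eps$, so that $k\ge d^{1-\eps}$. The dimension $N_0=2kd\le4d^2$ of $H_0$ is a power of two. Index its coordinates by $\mathbb F_2^{r_1}\times\mathbb F_2^{r_2}$, where the first component labels the block. Let $G_0$ be the real Pauli group, which consists of the maps
\[
(gx)(i)=\pm(-1)^{b\cdot i}\,x(i+a),\qquad a,b\in\mathbb F_2^{r_1+r_2}.
\]
It has order $2N_0^2\le32d^4$, contains $-\Id$, and spans all $N_0\times N_0$ matrices. Each of its elements permutes the blocks.

Define a $G_0$-invariant space $X_1$ through its dual norm
\[
\|y\|_{X_1^*}=\Big(\sum_{g\in G_0}\|gy\|_{X_0^*}^{p'}\Big)^{1/p'} .
\]
By the inequalities of Kahane and Minkowski,
\[
T_2(X_1^*)\le C\sqrt{p'}\,T_2(X_0^*)\le C/\eps .
\]
Since $\|\cdot\|_{X_1^*}\ge\|\cdot\|_{X_0^*}$, we still have $\|x_S\|_{X_1}\le1$. If $y$ is supported in one block, then so is every $gy$, and $\|gy\|_{X_0^*}\le C_p\|y\|_2$. By duality,
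\[
\|\Pi_j:X_1\to\ell_2^d\|^2\le C_p^2\,|G_0|^{2/p'}\le C_\eps d^\eps .
\]

Let $X=\ell_2^n(X_1)$, so that $T_2(X^*)=T_2(X_1^*)$. Let $G$ be generated by $G_0^n$ and the cyclic shift of the $n$ copies. A matrix commuting with $G$ commutes with the sign change on each copy, so it preserves each copy. It is scalar on each copy because $G_0$ spans all matrices, and the shift forces these scalars to agree. Hence $G$ is an isotropic group of isometries of $X$.

Let $u$ be $\sqrt{2kn}$ times the coordinate map onto the first block, and let $s=1/k$. Then $\tr(u^*u)=2kdn=N$ and $s\|u\|^2\le C_\eps nd^\eps$. Each map $ug$ depends on only one block of its argument. As in Section~\ref{sec:sum}, any $m\le nk$ of these maps vanish at a common point of $K_s$.

For general $d$, use the largest power of two $d_1\le d$ and embed $\ell_2^{d_1}$ in $\ell_2^d$. Then $k\ge d_1^{1-\eps}\ge d^{1-\eps}/2$. \qed

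\begin{rem}
The loss of a small power of $d$ cannot be avoided when $T_2(X^*)$ is bounded. If $T_2(X^*)\le T$, then $X$ has some type $p>1$, with $p$ and a bound on $T_p(X)$ depending only on $T$ \cite[Chapter~13]{DJT}. Theorem~\ref{upper} then gives an exponent smaller than 1.
\end{rem}

\subsection{The 2-summing norm}
Let $\alpha$ be an ideal norm on operators between finite dimensional spaces, so that $\|w\|\le\alpha(w)$ and $\alpha(awb)\le\|a\|\alpha(w)\|b\|$. Call $\alpha$ \emph{admissible} if there exist an exponent $\nu\ge0$ and constants $C_T$ with the following property. Whenever $X$ has enough symmetries, $T_2(X^*)\le T$, and $u:X\to\ell_2^d$ satisfies $\tr(u^*u)=N$, the maps $ug_1,\dots,ug_m$ with independent uniform $g_j$ satisfy \eqref{rip} for $\delta=1/2$ with positive probability, provided
\[
m\ge C_T\,s\,\alpha(u)^2(1+\ln mN)^\nu .
\]
Recall that the 2-summing norm of $w:X\to\ell_2^d$ is
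\[
\pi_2(w)=\sup\{\|wb\|_{\HS}\mid l\in\N,\ \|b:\ell_2^l\to X\|\le1\}.
\]

\begin{cor}\label{ideal}
The norm $\pi_2$ is admissible. Conversely, if $\alpha$ is admissible and $\eps>0$, then
\[
\alpha(w)\ge c_{\alpha,\eps}\,d^{-\eps}\,\pi_2(w)
\]
for every space $X$, every $d$, and every $w:X\to\ell_2^d$.
\end{cor}

\begin{proof}
Let $T_2(X^*)\le T$ and $\pi_2(v_j)\le1$ for all $j$. By Pietsch's domination theorem \cite[Chapter~2]{DJT}, for each $j$ there are $y_i\in X^*$ with $\sum_i\|y_i\|_{X^*}^2\le1$ and $\|v_jx\|_2^2\le\sum_i\ip{y_i}x^2$. Let $\gamma_1,\dots,\gamma_m$ be independent standard Gaussian vectors in $\R^d$. Comparing covariances gives $\E\|v_j^*\gamma_j\|_{X^*}^2\le T^2$. If $\mathcal F(v)$ $\eta$-shatters $\mathcal J$, then the comparison of signs with Gaussians and the Sudakov--Fernique inequality give
\[
\eta|\mathcal J|\le\E\sup_{x\in B_X}\sum_{j\in\mathcal J}\omega_j\|v_jx\|_2\le C\,\E\Big\|\sum_{j\in\mathcal J}v_j^*\gamma_j\Big\|_{X^*}\le CT^2\sqrt{|\mathcal J|}.
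\]
So $\fat_\eta(\mathcal F(v))\le CT^4\eta^{-2}$. The argument of Section~\ref{sec:proofupper} now applies with $\mu=s\pi_2(u)^2$, $D=T^4$ and $L=1+\ln m$. Hence $\pi_2$ is admissible.

Conversely, let $\alpha$ be admissible and $0<\eps<1$. Take the example of Theorem~\ref{group} with $n=1$, and let $m=\lfloor d^{1-\eps}/2\rfloor$. For large $d$ we have $m\ge d^{1-\eps}/4$, and the RIP fails surely. Since $\alpha(u)\le\alpha(\Id_{\ell_2^d})\|u\|$, admissibility implies
\[
d^{1-\eps}\le C_{\alpha,\eps}\,d^\eps\,\alpha(\Id_{\ell_2^d})^2\,(1+\ln4d^3)^\nu .
\]
Thus $\alpha(\Id_{\ell_2^d})\ge c_{\alpha,\eps}d^{1/2-2\eps}$. After decreasing the constant this holds for all $d$, because $\alpha(\Id_{\ell_2^d})\ge1$.

Given $w:X\to\ell_2^d$, choose a contraction $b$ with $\|wb\|_{\HS}\ge\pi_2(w)/2$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the singular values of $wb$. For some $i\le d$ we have $i\lambda_i^2\ge\|wb\|_{\HS}^2/(1+\ln d)$. The operator $\lambda_i\Id_{\ell_2^i}$ factors through $w$ by contractions, so
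\[
\alpha(w)\ge\lambda_i\,\alpha(\Id_{\ell_2^i})\ge\frac{c_{\alpha,\eps}\,d^{-2\eps}}{\sqrt{1+\ln d}}\,\pi_2(w).
\]
Since $\eps$ was arbitrary, the assertion follows.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aar} S. Aaronson, \emph{The learnability of quantum states}, Proc. R. Soc. A \textbf{463} (2007).

\bibitem{ACD} B. Adcock, J. M. Cardenas and N. Dexter, \emph{A unified framework for learning with nonlinear model classes from arbitrary linear samples}, arXiv:2311.14886.

\bibitem{ABCH} N. Alon, S. Ben-David, N. Cesa-Bianchi and D. Haussler, \emph{Scale-sensitive dimensions, uniform convergence, and learnability}, J. ACM \textbf{44} (1997).

\bibitem{BCL} K. Ball, E. A. Carlen and E. H. Lieb, \emph{Sharp uniform convexity and smoothness inequalities for trace norms}, Invent. Math. \textbf{115} (1994).

\bibitem{BBW} J. Bigot, C. Boyer and P. Weiss, \emph{An analysis of block sampling strategies in compressed sensing}, IEEE Trans. Inform. Theory \textbf{62} (2016).

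\bibitem{Bou} O. Bousquet, \emph{A Bennett concentration inequality and its application to suprema of empirical processes}, C. R. Math. Acad. Sci. Paris \textbf{334} (2002).

\bibitem{CT} E. J. Cand\`es and T. Tao, \emph{Decoding by linear programming}, IEEE Trans. Inform. Theory \textbf{51} (2005).

\bibitem{DJT} J. Diestel, H. Jarchow and A. Tonge, \emph{Absolutely Summing Operators}, Cambridge University Press, 1995.

\bibitem{EM} A. El Alaoui and A. Montanari, \emph{An information-theoretic view of stochastic localization}, IEEE Trans. Inform. Theory \textbf{68} (2022).

\bibitem{Eld13} R. Eldan, \emph{Thin shell implies spectral gap up to polylog via a stochastic localization scheme}, Geom. Funct. Anal. \textbf{23} (2013).

\bibitem{Eld20} R. Eldan, \emph{Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation}, Probab. Theory Related Fields \textbf{176} (2020).

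\bibitem{EL} R. Eldan and J. Lehec, \emph{Bounding the norm of a log-concave vector via thin-shell estimates}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014.

\bibitem{Glu} E. D. Gluskin, \emph{The diameter of the Minkowski compactum is roughly equal to $n$}, Funct. Anal. Appl. \textbf{15} (1981).

\bibitem{GMPT} O. Gu\'edon, S. Mendelson, A. Pajor and N. Tomczak-Jaegermann, \emph{Majorizing measures and proportional subsets of bounded orthonormal systems}, Rev. Mat. Iberoam. \textbf{24} (2008).

\bibitem{JL} M. Junge and K. Lee, \emph{Generalized notions of sparsity and restricted isometry property. Part I: A unified framework}, arXiv:1706.09410.

\bibitem{LS} R. S. Liptser and A. N. Shiryaev, \emph{Statistics of Random Processes I, II}, 2nd ed., Springer, 2001.

\bibitem{Liu} Y.-K. Liu, \emph{Universal low-rank matrix recovery from Pauli measurements}, Adv. Neural Inf. Process. Syst. \textbf{24} (2011).

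\bibitem{PDG} A. C. Polak, M. F. Duarte and D. L. Goeckel, \emph{Performance bounds for grouped incoherent measurements in compressive sensing}, IEEE Trans. Signal Process. \textbf{63} (2015).

\bibitem{RV} M. Rudelson and R. Vershynin, \emph{On sparse reconstruction from Fourier and Gaussian measurements}, Comm. Pure Appl. Math. \textbf{61} (2008).

\bibitem{SST} N. Srebro, K. Sridharan and A. Tewari, \emph{Optimistic rates for learning with a smooth loss}, arXiv:1009.3896.

\bibitem{Tem} V. N. Temlyakov, \emph{Nonlinear Kolmogorov widths}, Math. Notes \textbf{63} (1998).

\bibitem{Tropp} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math. \textbf{12} (2012).

\bibitem{Cot1} \emph{Cotype of triple projective tensor products of Hilbert spaces}, preprint, arXiv:2612.23743.

\bibitem{Cot2} \emph{Failure of finite cotype in projective tensor products of $L_p$ spaces}, preprint, arXiv:2612.25963.

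\end{thebibliography}

\end{document}
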